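\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\KL}{\mathrm{KL}}

\title{Tight Approximation Guarantees for Rested Bandits\\ with General Reward Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the best approximation factor for \emph{rested bandits} over a general class of arms. Each of $k$ arms evolves only when pulled, according to an unknown law from the class. Rewards may rise, fall or be random, provided they are not concentrated at the end of the horizon $T$. We show that if the optimal reward is known to within a factor of two, then the best approximation factor is given by a game played on a \emph{single} arm. It is attained by visiting the arms in random order and never returning to one. Not knowing the optimal reward costs a factor logarithmic in its range, and for some classes this is unavoidable. We then solve two classes explicitly, without this cost. For \emph{single-peaked} rewards that peak within $L$ pulls, the best factor is $\Theta(1+k/T+\sqrt{kL/T})$, and for \emph{martingale} rewards with unknown dynamics it is $\Theta(\sqrt k+k/T)$. We also give matching bounds for single-peaked rewards observed with noise.
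\end{abstract}

\section{Introduction}

This paper is about rested bandits with unknown dynamics. A learner has $k$ arms and $T$ pulls, and what an arm pays depends on what has happened on its earlier pulls. Many allocation problems have this form without being monotone. The return on funding a community may grow at first and then decline \cite{LHK}. A student's progress per lesson on a topic may be slow, then fast, then slow again. The estimated value of a research project moves up and down as evidence arrives. In each case we would like to earn as large a fraction as possible of what we could have earned had we known the dynamics.

Without any restriction on the dynamics, this fraction is $\Theta(1/k)$: a single arm may start paying after $T/2$ pulls while all the others never pay. Even with increasing concave rewards (\emph{improving} bandits), worst-case regret is linear \cite{PNGK}, so the quantity of interest is the approximation factor. Blum and Ravichandran \cite{BR} showed that for improving bandits this factor is essentially $\sqrt k$. Their algorithm, \emph{random round robin}, visits the arms in random order and abandons each one when it falls below a line. An arm that is abandoned early wastes little time, and an arm that survives pays for the time it takes. Their analysis and its successors rely on the optimum being one arm that is played forever. This fails as soon as rewards can fall. For example, if every arm improves for $L$ pulls and then stops paying, the optimum may use $T/L$ arms, and there is nothing to commit to. Lindner, Heidari and Krause \cite{LHK} introduced such \emph{single-peaked} bandits. They proved an asymptotic guarantee for fixed noiseless curves, treated noise with a heuristic, and pointed to other families of reward curves as a next step. To our knowledge, the finite-horizon approximation factor has remained unknown for their model, as has the answer to the general question: \emph{given a class of reward dynamics, what is the best approximation factor, and which algorithm attains it?}

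We show that the idea of \cite{BR} answers the general question. With the line replaced by a suitable stopping rule, random round robin is optimal up to a constant for \emph{every} class whose rewards are not concentrated at the end of the horizon. The optimal factor is the value of a single-arm game (Theorem~\ref{thm:main}). As in \cite{BR}, this result supposes that the algorithm is told the rough size of the optimum. We show that removing this advice costs a logarithmic factor for some classes, and never more (Theorem~\ref{thm:log}). We then settle two concrete classes.
\begin{itemize}
\item For single-peaked curves that peak within $L$ pulls, observed with $\sigma$-sub-Gaussian noise, the best factor on instances whose optimum is at least $\mu T$ is $\Theta(\Phi)$, where
\begin{equation}\label{eq:phi}
\Phi=\min\Big\{k,\;1+\frac{k\,t_0}{T}\Big\},\qquad
t_0=1+\sqrt{\frac{LT}{k}}+\Big(\frac{\sigma L}{\mu}\Big)^{2/3}+\Big(\frac{\sigma}{\mu}\Big)^2 .
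\end{equation}
Without noise this is $\Theta(1+k/T+\sqrt{kL/T})$, and one algorithm attains it without knowing $\mu$, $L$ or $T$.
\item For martingale rewards, the best factor is $\Theta(\sqrt k+k/T)$. In particular, a learner in a Bayesian bandit who is shown only the posterior means can get within this factor of the Bayes-optimal reward. If returns are allowed to grow but must diminish in expectation, the factor becomes $\Theta(k^{2/3}+k/T)$.
\end{itemize}
The general characterization is information-theoretic, while the algorithms for these classes are simple greedy rules. We have not optimized constants.

\paragraph{Related Work} The closest work is on improving bandits, which were introduced in \cite{HKR} together with decaying bandits. Patil et al.\ \cite{PNGK} study deterministic algorithms, and \cite{BR} prove bounds of $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$ for randomized ones. Blum et al.\ \cite{BGRS} refine these bounds under stronger concavity. Li \cite{Li} removes the logarithm, obtains $\Theta(\sqrt k+k/T)$ at all horizons, and treats bounded multiplicative noise. In these results the underlying curves are increasing and concave. We take from \cite{BR} the algorithmic template, the use of decoy arms in lower bounds, and the random guess of the scale. Section~\ref{sec:sp} borrows Li's device of ranking arms by randomly weighted increments. Greedy play on a random subsample of the arms was studied for stationary bandits in \cite{BHJK}.

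A second line of work assumes that the law of each arm is \emph{known}. Decomposing a policy into single-arm policies goes back to \cite{Gittins,Whittle}. It yields constant-factor approximations at finite horizons \cite{GM,GKMR}, including by policies that never return to an arm \cite{FM,GM}. Our index resembles the ratio index of \cite{GKN}, and Lemma~\ref{lem:rrr} is a scheduling argument of the kind used in these papers. The new point here is that the game against an \emph{adversary who chooses the laws} also decomposes into a game on one arm.

More broadly, regret bounds are known for particular rested models, such as ergodic Markov arms \cite{TL}, rotting arms \cite{LCM} and rising arms \cite{MTPR}. The decision-estimation coefficient \cite{FKQR} treats general model classes, but in a setting where the environment is the same in every round.

\section{Preliminaries}\label{sec:prelims}

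The \emph{type} of an arm is a probability distribution $M$ over sequences $(O_1,X_1),(O_2,X_2),\dots$, where each $X_n$ is nonnegative and has finite mean. The $n$th pull of the arm shows the observation $O_n$ and pays $X_n$. The algorithm knows a class $\cM$ of types. An instance is a list $M_1,\dots,M_k\in\cM$, fixed in advance and hidden from the algorithm, and the arms' sequences are independent. The algorithm makes at most $T\ge3$ pulls, and $\ALG$ is its expected total reward. The benchmark $\OPT=\OPT_T$ is the supremum of the expected reward over adaptive policies that know the types. We write $h=\lceil T/2\rceil$ and $x\wedge y=\min\{x,y\}$.

\begin{definition}
An algorithm has \emph{factor} $g$ on a set of instances if $\ALG\ge\OPT/g$ on each of them. It is \emph{informed} if it is given a number $B$ with $B\le\OPT<2B$. We let $\alpha(\cM)$ be the infimum of the factors that informed algorithms have on the instances with $\OPT>0$.
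\end{definition}

A \emph{rule} $\tau\in\{0,\dots,T\}$ is a randomized stopping time for the observations of one arm. Its reward and cost on type $M$ are
\[
w(\tau,M)=\E_M\sum_{n\le\tau}X_n,\qquad c(\tau,M)=\E_M[\tau].
\]
A \emph{prior} $\pi$ is a finitely supported distribution on $\cM$, and $w(\tau,\pi)$ and $c(\tau,\pi)$ are the averages over $M\sim\pi$. Notice that any policy \emph{induces} a rule on arm $i$, namely the number of times it pulls that arm. The coins of this rule are the policy's coins together with the types and sequences of the other arms. The costs of the $k$ induced rules sum to at most $T$.

We make one substantive assumption on the class.

\begin{definition}
The class $\cM$ is \emph{$D$-regular} if $w(\tau\wedge h,M)\ge w(\tau,M)/D$ for every rule $\tau$ and every $M\in\cM$.
\end{definition}

For example, any class in which arms stop paying after $h$ pulls is $1$-regular, whatever they do before that.\footnote{The assumption excludes an arm that reveals its type at once but pays only on its $T$th pull. Such an arm is easy to find, yet it forces a factor of $k$ because a single wasted pull loses everything.} For the minimax argument in Corollary~\ref{cor:lb}, we also assume that the laws of $(O_1,\dots,O_T)$ are either all discrete or all dominated by one $\sigma$-finite measure. The results on concrete classes do not use this.

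We can now define the single-arm game. If each pull costs $m>0$, the (capped) \emph{surplus} of a type is
\[
s_m(M)=\min\Big\{mT,\ \sup_\tau\big(w(\tau,M)-m\,c(\tau,M)\big)\Big\}\ \ge 0 .
\]
Let $\Pi_m$ be the set of priors with $\E_{M\sim\pi}[s_m(M)]\ge mT/k$. Roughly, these are the populations from which a policy that knows the types can earn $m$ per step.

\begin{definition}
The \emph{index} of a rule on a prior, and the \emph{single-arm value} of the class, are
\[
J(\tau,\pi)=\frac{w(\tau,\pi)}{c(\tau,\pi)+T/k},\qquad
\rho(\cM)=\sup_{m:\,\Pi_m\neq\emptyset}\frac{m}{\gamma(m)},\quad\text{where}\quad
\gamma(m)=\sup_\tau\inf_{\pi\in\Pi_m}J(\tau,\pi).
\]
\end{definition}

Thus $\gamma(m)$ is a max-min version of the Gittins index, with a set-up cost of $T/k$ pulls. Finally, we define our two concrete classes. Appendix~\ref{app:regular} shows that both are $7$-regular at every horizon $T\ge3$.

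\begin{definition}
For an integer $1\le L\le T$ and $\sigma\ge0$, an arm in the \emph{single-peaked} class $\SP(L,\sigma)$ has $X_n=f(n)$ and $O_n=f(n)+\xi_n$. The $\xi_n$ are independent and satisfy $\E[e^{\eta\xi_n}]\le e^{\eta^2\sigma^2/2}$ for all real $\eta$. The curve $f\ge0$ has a peak $\ell\le L$: it is nondecreasing and concave on $\{1,\dots,\ell\}$ and nonincreasing on $\{\ell,\dots,T\}$. We write $F(n)=\sum_{j\le n}f(j)$.
\end{definition}

Taking $L=T$ gives all the curves of \cite{LHK}, including all improving curves. Taking $L=1$ gives decaying curves.

\begin{definition}
For $\beta\in[0,1]$, an arm is in the class $\MG(\beta)$ if $O_n$ includes $X_n$ and $X_n/n^\beta$ is a supermartingale with respect to the observations.
\end{definition}

The class $\MG(0)$ contains all martingale arms. The standard example is a Bayesian arm with an unknown nonnegative mean: replacing its $n$th reward by the posterior mean after $n$ pulls leaves the expected reward of every policy unchanged. In $\MG(1)$, the expected next increment is at most the average increment $X_n/n$ so far, which is a stochastic form of diminishing returns.

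\section{Lower Bound}\label{sec:lb}

We begin by showing that a prior on which every rule has a small index gives a hard distribution over instances, in the manner of Yao's principle \cite{Yao}. A minimax argument then produces such a prior for any class. The proof uses Lemma~\ref{lem:rrr}, which does not depend on this section.

\begin{theorem}\label{thm:lb}
Let $\cM$ be $D$-regular, let $\pi\in\Pi_m$, and suppose that $J(\tau,\pi)\le v$ for every rule $\tau$. Then no informed algorithm has a factor smaller than $m/(128Dv)$ on the instances with $\OPT\ge mT/(4D)$.
\end{theorem}

\begin{proof}
Draw $M_1,\dots,M_k$ independently from $\pi$, and let $B_0=mT/(4D)$.

First, we bound the reward of any algorithm that receives no advice. The rule $\tau_i$ that it induces on arm $i$ has coins that are independent of that arm's type and sequence. Its reward, averaged over the instance, is therefore
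\begin{equation}\label{eq:avg}
\sum_i w(\tau_i,\pi)\le v\sum_i\Big(c(\tau_i,\pi)+\frac Tk\Big)\le 2vT .
\end{equation}

Next, we show that $\OPT\ge B_0$ with probability at least $1/8$. Let $Z=\sum_i s_m(M_i)$. Its terms are independent and lie in $[0,mT]$, and $\E Z\ge mT$. Hence $\mathrm{Var}(Z)\le mT\cdot\E Z\le(\E Z)^2$, and the Paley--Zygmund inequality gives $\Pp[Z\ge mT/2]\ge1/8$. When $Z\ge mT/2$, a policy that knows the types can choose one rule for each arm so that their total reward $W$ and total cost $C$ satisfy $W\ge mC+mT/4$. By Lemma~\ref{lem:rrr}, it can then earn at least
\[
\frac{T\,(mC+mT/4)}{D\,(T+4C)}=B_0 .
\]

Finally, suppose that an informed algorithm has factor $g$ whenever $\OPT\ge B_0$. Run it with the advice $B=2^jB_0$, where $j\ge0$ is drawn with probability $2^{-j-1}$. If $2^jB_0\le\OPT<2^{j+1}B_0$, this earns at least $2^{-j-1}\OPT/g\ge B_0/(2g)$. The combined algorithm receives no advice, so \eqref{eq:avg} gives $B_0/(16g)\le2vT$. Rearranging proves the theorem.
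\end{proof}

\begin{corollary}\label{cor:lb}
Every $D$-regular class satisfies $\alpha(\cM)\ge\rho(\cM)/(128D)$.
\end{corollary}

\begin{proof}
Describe a rule by the functions $x_n=\Pp[\tau\ge n\mid O_1,\dots,O_{n-1}]$, which satisfy $1\ge x_1\ge\dots\ge x_T\ge0$. Every such family comes from a rule: draw $u$ uniformly from $(0,1]$ and make pull $n$ if $u\le x_n$. These families form a convex set. It is compact in the product topology in the discrete case, and in the weak$^*$ topology of $L^\infty$ in the dominated case. The maps $c(\tau,M)=\sum_n\E_M[x_n]$ and $w(\tau,M)=\sum_n\E_M[x_nX_n]$ are linear and continuous on this set.

Fix $m$ with $\Pi_m\ne\emptyset$ and $v>\gamma(m)$, and let $\psi(\tau,\pi)=w(\tau,\pi)-v\,(c(\tau,\pi)+T/k)$. For each rule there is a $\pi\in\Pi_m$ with $\psi(\tau,\pi)<0$. By compactness, finitely many priors $\pi_1,\dots,\pi_d$ suffice for all rules. The compact convex set of vectors $(\psi(\tau,\pi_j))_{j\le d}$ therefore misses the nonnegative orthant. Separating the two sets gives weights $a_j\ge0$, summing to one, with $\sum_ja_j\psi(\tau,\pi_j)<0$ for every $\tau$. The prior $\pi=\sum_ja_j\pi_j$ lies in $\Pi_m$ and has $J(\tau,\pi)<v$ for every $\tau$. Now apply Theorem~\ref{thm:lb}, let $v$ decrease to $\gamma(m)$, and take the supremum over $m$.
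\end{proof}

\subsection{Hard Priors for the Two Classes}

For our concrete classes, it is enough to hide a good type $G$ among decoys of type $N$.

\begin{lemma}\label{lem:decoy}
Let $\cM$ be $D$-regular and let $G,N\in\cM$. Let $a\ge0$, $K\ge1$ and $2T/k\le t\le n\le T$. Suppose that $s_m(G)\ge mn$ and that every rule satisfies
\[
w(\tau,N)\le a\,c(\tau,N),\qquad w(\tau,G)\le a\,c(\tau,G)+Kmn\,\frac{c(\tau,N)}{t}.
\]
Then every informed algorithm has factor at least $\min\{m/a,\,kt/T\}/(384DK)$ on the instances with $\OPT\ge mT/(4D)$. Here $m/0=\infty$.
\end{lemma}

\begin{proof}
Let $\pi$ give mass $T/(kn)\le1/2$ to $G$ and the rest to $N$. Then $\pi\in\Pi_m$ and $c(\tau,N)\le2c(\tau,\pi)$. Hence $J(\tau,\pi)\le a+2KmT/(kt)$ for every rule, and Theorem~\ref{thm:lb} applies.
\end{proof}

We will use the following observation twice. If $G$ and $N$ show the same first $t-1$ observations, then
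\begin{equation}\label{eq:same}
\Pp_G[\tau\ge t]=\Pp_N[\tau\ge t]\le c(\tau,N)/t .
\end{equation}
In each construction below, the bound we want is at most of order $kt/T$. Since every factor is at least $1$, we may assume that $t\ge2T/k$.

\begin{corollary}\label{cor:sp}
On the instances of $\SP(L,\sigma)$ with $\OPT\ge\mu T$, every informed algorithm has factor $\Omega(\Phi)$.
\end{corollary}

\begin{proof}
Take $m=28\mu$, so that $mT/(4D)=\mu T$ for $D=7$. All noise is Gaussian with variance $\sigma^2$.

\emph{The terms $k/T$ and $\sqrt{kL/T}$.} Both are below $1$ unless $kL\ge T$, so assume this. Let $t=\lceil\sqrt{LT/k}\rceil\le L$ and $n=L$. Let $G$ have $f(j)=4mj/L$ for $j\le L$ and $f(j)=0$ afterwards. Let $N$ follow the same curve for $j<t$ and pay $0$ afterwards. For $G$ we have $2mL\le F(L)\le4mL$, so $s_m(G)\ge mL$. By \eqref{eq:same}, Lemma~\ref{lem:decoy} applies with $a=4m(t-1)/L$ and $K=4$. Now $kt/T\ge\max\{k/T,\sqrt{kL/T}\}$. If $t=1$, then $a=0$. If $t>1$, then $m/a\ge\frac14\sqrt{kL/T}\ge k/(4T)$. In either case the factor is $\Omega(k/T+\sqrt{kL/T})$.

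\emph{The noise terms.} Let $t=\big\lfloor\min\{T,\max\{(\sigma L/\mu)^{2/3},(\sigma/\mu)^2\}\}\big\rfloor$. If $t=0$, these terms contribute $O(k/T)$ to $\Phi$, so assume that $t\ge1$. It remains to prove a bound of $\Omega(kt/T)$. Let $n=\max\{L,t\}$. Let $N$ have the zero curve, and let $G$ have $f(j)=4m\min\{1,j/L\}$ for $j\le n$ and $f(j)=0$ afterwards. Then $F(n)\ge2mn$, so $s_m(G)\ge mn$. The choice of $t$ gives $t\,f(t)^2\le16m^2\sigma^2/\mu^2=112^2\sigma^2$.

Fix a rule and let $Y=\min\{1,\tau/t\}$, so that $F(\tau)\le4m(\tau\wedge n)\le4mnY$. Let $p$ and $q$ be the densities, under $N$ and $G$, of the rule's coins together with its first $\tau\wedge t$ observations. By the chain rule,
\[
\KL(p\,\|\,q)=\E_N\sum_{j\le\tau\wedge t}\frac{f(j)^2}{2\sigma^2}\le\frac{112^2}{2}\cdot\frac{c(\tau,N)}{t}.
\]
We have $q\le2p+2(\sqrt p-\sqrt q)^2$ pointwise, and $\int(\sqrt p-\sqrt q)^2\le\KL(p\,\|\,q)$. Since $0\le Y\le1$,
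\[
\E_G[Y]\le2\,\E_N[Y]+2\,\KL(p\,\|\,q)\le(2+112^2)\,\frac{c(\tau,N)}{t}.
\]
So Lemma~\ref{lem:decoy} applies with $a=0$ and $K=4(2+112^2)$.
\end{proof}

\begin{corollary}\label{cor:mg}
On $\MG(\beta)$, every informed algorithm has factor $\Omega\big(k^{(\beta+1)/(\beta+2)}+k/T\big)$. For $\beta=0$, this holds even if all arms are martingales.
\end{corollary}

\begin{proof}
Let $n=t=\lceil Tk^{-1/(\beta+2)}\rceil$, so that $kt/T$ is at least each of the two terms. Let $a=t^\beta$ if $t>1$, and $a=0$ if $t=1$. Only rewards are observed. The decoy pays $X_j=\min\{j^\beta,a\}$. The good type pays $X_j=j^\beta$ for $j<t$. Then, with probability $t/T$, it pays $X_j=j^\beta T/t$ for all $j\ge t$, and otherwise it pays nothing more. Both types are in $\MG(\beta)$, and both are martingales when $\beta=0$.

Let $A=\sum_{j\le T}j^\beta\ge T^{\beta+1}/2$ and $m=A/(3t)$. Pulling $G$ for $t$ steps and continuing to the end if $X_t>0$ has reward $A$ and cost at most $2t$. Hence $s_m(G)\ge mt$. By \eqref{eq:same}, Lemma~\ref{lem:decoy} applies with $K=3$. If $t=1$, we are done. Otherwise $t\le2Tk^{-1/(\beta+2)}$, so $m/a\ge(T/t)^{\beta+1}/6\ge k^{(\beta+1)/(\beta+2)}/24$. In this case $k/T$ is the smaller of the two terms.
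\end{proof}

\section{Upper Bound}\label{sec:ub}

We now match Corollary~\ref{cor:lb} with an informed algorithm. Section~\ref{sec:remove} deals with the advice.

\paragraph{Algorithm} We visit the arms in a uniformly random order and play each until its rule stops; see Algorithm~\ref{alg:rrr}. The algorithm of \cite{BR} is the case in which the rule stops when the reward falls below a line. We instead use a rule that is nearly optimal in the single-arm game. The next lemma allows a different rule on each arm, because Theorem~\ref{thm:lb} needs this.

\begin{algorithm}[ht]
\caption{Random round robin with general rules}\label{alg:rrr}
\begin{algorithmic}
\State \textbf{Input:} rules $\tau_1,\dots,\tau_k$
\For{each arm $i$, in uniformly random order}
\State pull arm $i$ until $\tau_i$ stops or $T$ pulls have been made in total
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rrr}
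Let $\cM$ be $D$-regular, and let $W=\sum_iw(\tau_i,M_i)$ and $C=\sum_ic(\tau_i,M_i)$. Then Algorithm~\ref{alg:rrr} has expected reward at least $\dfrac{TW}{D(T+4C)}$.
\end{lemma}

\begin{proof}
Generate the order from independent uniform numbers $u_i\in[0,1]$. Let $E_i$ be the event that $\sum_{j:\,u_j<u_i}\tau_j\le T/2$. Given $u_i=u$, this sum has expectation at most $uC$. Writing $b=2C/T$, Markov's inequality gives
\[
\Pp[E_i]\ge\int_0^1\max\{0,1-bu\}\,du\ge\frac1{1+2b}=\frac{T}{T+4C},
\]
since the integral equals $1-b/2$ for $b\le1$ and $1/(2b)$ for $b\ge1$. On $E_i$, at least $h$ steps remain when arm $i$ is reached, so it gets at least $\tau_i\wedge h$ pulls. The event $E_i$ is independent of arm $i$'s sequence and of the coins of $\tau_i$. By regularity, arm $i$ therefore contributes at least $\Pp[E_i]\,w(\tau_i,M_i)/D$. Summing over $i$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
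For every $D$-regular class $\cM$ and all $k$ and $T$,
\[
\frac{\rho(\cM)}{128D}\le\alpha(\cM)\le16D\,\rho(\cM).
\]
The upper bound is achieved by Algorithm~\ref{alg:rrr} with the same rule on every arm.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:lb}. For the upper bound, let $m=B/(2T)$. By considering the rules that a policy induces, we have
\[
2mT\le\OPT\le mT+\sum_i\sup_\tau\big(w(\tau,M_i)-m\,c(\tau,M_i)\big).
\]
The suprema are nonnegative and sum to at least $mT$. This remains true after each is capped at $mT$. Hence the empirical distribution $\hat\pi$ of $M_1,\dots,M_k$ belongs to $\Pi_m$.

Fix $\varepsilon>0$, and choose a rule $\tau$ with $J(\tau,\pi)\ge(1-\varepsilon)\gamma(m)$ for all $\pi\in\Pi_m$. This choice uses the advice but not the instance. If we run $\tau$ on every arm, then $W/(C+T)=J(\tau,\hat\pi)$. By Lemma~\ref{lem:rrr},
\[
\ALG\ge\frac{T\,J(\tau,\hat\pi)}{4D}\ge\frac{(1-\varepsilon)\,mT}{4D\,\rho(\cM)}\ge\frac{(1-\varepsilon)\,\OPT}{16D\,\rho(\cM)} .
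\]
Letting $\varepsilon\to0$ gives the claim.
\end{proof}

Thus, for constant $D$, an informed algorithm gains only a constant factor by returning to an arm or by using one arm to learn about another. Likewise, the adversary loses only a constant factor by drawing the arms independently from a prior that it announces.

\section{Removing Assumptions}\label{sec:remove}

So far the algorithm has been told both $T$ and the rough value of $\OPT$. We first determine what the second piece of advice is worth in general. We then match Corollaries~\ref{cor:sp} and~\ref{cor:mg} without it.

\paragraph{Main Ideas} In Section~\ref{sec:ub}, the advice serves only to choose a rule. Suppose that the good rules for all scales have the form ``continue while a score is at least a threshold.'' Then we can run them all at once, by always pulling the arm with the highest score. The analysis follows the dichotomy of \cite{BR}. Either the arms use up the time while above the right threshold, in which case they pay for it, or there is time left for the good arms.

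\subsection{The Cost of Not Knowing $\OPT$ in General}

The logarithm in \cite{BR} can be removed for improving bandits \cite{Li}. For general classes it cannot.

\begin{theorem}\label{thm:log}
Let $H\ge1$ be an integer. If an informed algorithm has factor $g$, then some algorithm without advice has factor $2Hg$ on the instances with $1\le\OPT<4^H$. Conversely, for $k\ge H$ and $T\ge2k$, there is a $1$-regular class with $\alpha(\cM)\le4$, in which every nonzero optimum lies in $[1,4^H)$ and every algorithm without advice has factor at least $H/2$.
\end{theorem}

\begin{proof}
For the first claim, draw $B$ uniformly from $\{1,2,4,\dots,2^{2H-1}\}$.

For the second, we use types $N,G_1,\dots,G_H$, all with visible rewards. Type $N$ never pays. On its first pull it shows each label $j\in\{1,\dots,H\}$ with probability $1/k$, and no label with the remaining probability. Type $G_j$ shows label $j$ on its first pull, pays $4^{j-1}$ on pull $h$, and pays nothing otherwise. At most two arms can get $h$ pulls. So if $G_j$ is the highest type present, then $4^{j-1}\le\OPT\le2\cdot4^{j-1}$, and the advice determines $j$. An informed algorithm pulls every arm once, and then plays a random arm with label $j$ up to its $h$th pull. The expected number of $N$-arms with this label is at most $1$. By Jensen's inequality the algorithm succeeds with probability at least $1/2$, so $\alpha(\cM)\le4$.

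Now give a uniformly random arm the type $G_j$, for a uniformly random $j$, and give all other arms type $N$. Reveal all the labels for free. By Bayes' rule, the good arm is uniform among the labeled arms, whose number is $Q\sim1+\mathrm{Bin}(k-1,H/k)$. An algorithm without advice sees only zeros until it succeeds, and it can take at most two arms to their $h$th pull. It therefore succeeds with probability at most $2\,\E[1/Q]\le2/H$. On some instance, then, $\ALG\le(2/H)\,\OPT$.
\end{proof}

\subsection{Running All Thresholds at Once}

A \emph{scoring method} gives an arm a score in $[-\infty,\infty]$ after each number $n\ge0$ of pulls. The score depends only on that arm's observations and its own independent coins.

\begin{algorithm}[ht]
\caption{Highest score first}\label{alg:greedy}
\begin{algorithmic}
\State \textbf{Input:} a scoring method
\For{$T$ steps}
\State pull an arm with the highest current score, and update its score
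\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, fix a real threshold $\theta$ and a rate $\lambda>0$. The algorithm knows neither. Let $\tau_i$ be the first $n$ at which arm $i$ scores below $\theta$, capped at $T$. The \emph{debt} of the arm is the number of pulls it can take without paying $\lambda$ for them:
\[
U_i=\max_{0\le n\le\tau_i}\Big(n-\frac1\lambda\sum_{j\le n}X_{i,j}\Big)\ \ge0 .
\]

\begin{lemma}\label{lem:greedy}
If $\cM$ is $D$-regular and $\sum_i\E[U_i]\le T/8$, then Algorithm~\ref{alg:greedy} satisfies
\[
\ALG\ge\min\Big\{\frac{\lambda T}{8},\ \frac1{2D}\sum_iw(\tau_i,M_i)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_i\tau_i$. An arm with fewer than $\tau_i$ pulls scores at least $\theta$, while an arm with exactly $\tau_i<T$ pulls scores less. So in the first $S\wedge T$ steps, no arm $i$ is pulled more than $\tau_i$ times.

Suppose that $\Pp[S>T/2]\ge1/2$. These steps pay at least $\lambda\big((S\wedge T)-\sum_iU_i\big)$, which has expectation at least $\lambda(T/4-T/8)$.

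Otherwise, for each $i$ the event $S-\tau_i\le T/2$ has probability at least $1/2$. It is independent of arm $i$, and on it arm $i$ gets at least $\tau_i\wedge h$ pulls. Hence $\ALG\ge\frac12\sum_iw(\tau_i\wedge h,M_i)$, and regularity gives the second bound.
\end{proof}

\subsection{Single-Peaked Rewards}\label{sec:sp}

For single-peaked arms, $\OPT=\sum_iF_i(n_i)$ for some allocation with $\sum_in_i\le T$. Let $r=\OPT/T>0$, and call arm $i$ \emph{good} if $n_i\ge1$ and $F_i(n_i)\ge rn_i/2$. The good arms contribute at least $\OPT/2$ to this sum. Concavity and $f(1)\ge0$ give
\begin{equation}\label{eq:concave}
f(j)\ge\frac{j-1}{j'-1}\,f(j')\quad\text{for }2\le j\le j'\le\ell,
\qquad F(j)\ge\frac{j\,f(j)}2\quad\text{for }1\le j\le\ell .
\end{equation}

We start without noise. Let $\kappa=T/(24k)$, and let each arm draw $u$ uniformly from $(0,1]$. If $u>\kappa$, its score is always $-\infty$. Otherwise its score is $+\infty$ until it has had two pulls, and after $n\ge2$ pulls it is
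\[
\max\big\{f(n),\ \kappa\,d(n)/u\big\},\qquad\text{where } d(n)=f(n)-f(n-1).
\]
The randomly weighted increment is Li's \cite{Li}, who uses it to select one arm to commit to. Taking the maximum with $f(n)$ lets us exploit many arms in turn and leave each as it declines.

\begin{theorem}\label{thm:noiseless}
With these scores, Algorithm~\ref{alg:greedy} has factor $O(1+k/T+\sqrt{kL/T})$ on $\SP(L,0)$, for all $L$ simultaneously.
\end{theorem}

\begin{proof}
Let $R=\max\{1,\sqrt{kL/T}\}$ and $\theta=\lambda=r/(4R)$.

We first bound the debt of an arm. It is at most the number of pulls $j\le\tau$ with $f(j)<\lambda$. The pulls $j=1$ and $j=\tau$ occur only if $u\le\kappa$, and any other such pull requires $u\le\kappa\,d(j)/\lambda$. Increments are positive only up to the peak, so the positive increments with $f(j)<\lambda$ telescope to at most $\lambda$. Thus $\E[U_i]\le2\kappa+\kappa$, and the debts total at most $T/8$ in expectation.

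Now consider a good arm. It has $f(\ell)\ge r/2=2R\lambda$. By \eqref{eq:concave}, the first pull $j'$ with $f(j')\ge2\lambda$ satisfies $j'\le b$, where $b=2+L/R$. If $2\le j\le\ell$ and $f(j)<\lambda$, then $j<j'\le\ell$, and concavity gives
\[
d(j)\ge\frac{f(j')-f(j)}{j'-j}\ge\frac\lambda b .
\]
So when $u\le\kappa/b$, the score stays at least $\lambda$ until the curve has passed its peak and fallen below $\lambda$. Every later pull pays less than $\lambda$, and hence $F(\tau)\ge F(n_i)-\lambda n_i\ge F(n_i)/2$. Summing over the good arms gives $\sum_iw(\tau_i,M_i)\ge\min\{1,\kappa/b\}\,\OPT/4$. By Lemma~\ref{lem:greedy},
\[
\ALG\ge\OPT\cdot\min\Big\{\frac1{32R},\ \frac{\min\{1,\kappa/b\}}{56}\Big\}.
\]
Finally, $b/\kappa\le48k/T+24R$.
\end{proof}

With noise, increments cannot be read off, so we use a \emph{warm-up of length $t$}. Each arm is selected independently with probability $p=\min\{1,T/(16kt)\}$. An unselected arm always scores $-\infty$, and a selected arm scores $+\infty$ until it has had $t$ pulls. After that, we score it by the average of its observations. The following claim says that this average cannot understate a good arm by much.

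\begin{claim}\label{cl:avg}
If $f$ peaks at $\ell\le L$ and $2\le j\le n\le T$, then $\dfrac{F(j)}j\ge\dfrac14\min\Big\{1,\dfrac jL\Big\}\dfrac{F(n)}n$.
\end{claim}

\begin{proof}
If $j\le\ell$, then \eqref{eq:concave} gives $F(j)/j\ge f(j)/2\ge jf(\ell)/(4L)$, and $f(\ell)\ge F(n)/n$. If $j>\ell$, then $F(j)\ge\ell f(\ell)/2+(j-\ell)f(j)\ge jf(j)/2$. Therefore $F(n)\le F(j)+(n-j)f(j)\le2nF(j)/j$.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $t_0$ be as in \eqref{eq:phi}, and let $t$ be an integer with $1152\,t_0\le t\le T$. With a warm-up of length $t$ and averages as scores, Algorithm~\ref{alg:greedy} has factor $O(1+kt/T)$ on the instances of $\SP(L,\sigma)$ with $\OPT\ge\mu T$. Consequently, for all values of the parameters, the best factor on these instances is $\Theta(\Phi)$.
\end{theorem}

\begin{proof}
Let $\lambda=r\min\{1,t/L\}/24$ and $\theta=2\lambda$. Since $r\ge\mu$ and $t\ge1152\,t_0$, we have $\lambda^2t\ge2\sigma^2$. For a given arm, let $Z_j=\xi_1+\dots+\xi_j$. We use the two bounds
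\begin{equation}\label{eq:tails}
\sum_{j\ge1}\Pp[Z_j>\lambda j]\le\frac{2\sigma^2}{\lambda^2}\le t,
\qquad
\Pp[\exists j\ge t:\ Z_j<-\lambda j]\le\frac1e .
\end{equation}
Both are trivial if $\sigma=0$. Otherwise, the first follows by summing the tail bounds $e^{-\lambda^2j/(2\sigma^2)}$. The second is Ville's inequality for the supermartingale $\exp(-\lambda Z_j/\sigma^2-\lambda^2j/(2\sigma^2))$, which exceeds $e^{\lambda^2t/(2\sigma^2)}\ge e$ on that event.

We first bound the debt of a selected arm. Fix $n\le\tau$, and let $j^*\in\{0,\dots,n\}$ be the largest index with $F(j^*)\ge\lambda j^*$. Then $n-F(n)/\lambda\le n-j^*$. For every $j\ge t$ with $j^*<j<n$, we have $F(j)+Z_j\ge2\lambda j$ and $F(j)<\lambda j$, so $Z_j>\lambda j$. Hence $U_i\le t+|\{j:Z_j>\lambda j\}|$. By \eqref{eq:tails}, $\sum_i\E[U_i]\le2tpk\le T/8$.

Next, Claim~\ref{cl:avg} shows that a good arm has $F(j)\ge3\lambda j$ for $t\le j\le n_i$. If it is selected, then by \eqref{eq:tails} it has $\tau_i\ge n_i$ with probability at least $1/2$. Thus $\sum_iw(\tau_i,M_i)\ge p\,\OPT/4$, and Lemma~\ref{lem:greedy} gives
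\[
\ALG\ge\OPT\cdot\min\Big\{\frac{\min\{1,t/L\}}{192},\ \frac p{56}\Big\}.
\]
Since $t^2\ge LT/k$, we have $L/t\le kt/T$. Also $1/p\le1+16kt/T$. This proves the first statement.

For the second, take $t=\lceil1152\,t_0\rceil$ if this is at most $T$. If it is not, then $\Phi=\Omega(k)$, and playing one uniformly random arm throughout has factor $k$. The matching lower bound is Corollary~\ref{cor:sp}.
\end{proof}

The parameters $\mu$, $\sigma$ and $L$ enter only through the choice of $t$. For instance, taking $L=T$ in \eqref{eq:phi} shows that the factor $O(\sqrt k+k/T)$ survives noise whenever $\OPT\ge\sigma k^{3/4}\sqrt T$.

\subsection{Martingale Rewards}

Here we use the same warm-up, and afterwards score an arm by its latest reward $X_n$.

\begin{theorem}\label{thm:mg}
With a warm-up of length $t=\lceil Tk^{-1/(\beta+2)}\rceil$ and these scores, Algorithm~\ref{alg:greedy} has factor $O\big(k^{(\beta+1)/(\beta+2)}+k/T\big)$ on $\MG(\beta)$.
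\end{theorem}

\begin{proof}
Let $R=(T/t)^{\beta+1}$ and $\theta=\lambda=\OPT/(2RT)$. Every pull $j$ with $t\le j<\tau_i$ pays at least $\lambda$. So a selected arm has debt at most $t$, and $\sum_i\E[U_i]\le T/16$.

Let $\tau_i^\circ$ be the value that $\tau_i$ takes when arm $i$ is selected. Fix any policy, let $\nu_i$ be the rule it induces on arm $i$, and run both rules on the same sequence. Whether $\nu_i>\tau_i^\circ$ is determined by the first $\tau_i^\circ$ observations and by coins that are independent of the arm. On this event, $\tau_i^\circ\ge t$ and the reward of pull $\tau_i^\circ$ is below $\lambda$. By the supermartingale property, each later pull up to the $T$th then has conditional expectation at most $\lambda(T/t)^\beta$. The event has probability at most $\Pp[\nu_i>t]\le\E[\nu_i]/t$. Therefore
\[
\sum_iw(\nu_i,M_i)\le\sum_iw(\tau_i^\circ,M_i)+\lambda T\Big(\frac Tt\Big)^{\beta}\sum_i\frac{\E[\nu_i]}t\le\sum_iw(\tau_i^\circ,M_i)+\frac{\OPT}2 .
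\]
Taking the supremum over policies gives $\sum_iw(\tau_i,M_i)=p\sum_iw(\tau_i^\circ,M_i)\ge p\,\OPT/2$. By Lemma~\ref{lem:greedy}, $\ALG\ge\OPT\cdot\min\{1/(16R),\,p/28\}$. Finally, $R\le k^{(\beta+1)/(\beta+2)}$ and $1/p\le16\big(k^{(\beta+1)/(\beta+2)}+k/T\big)$.
\end{proof}

\subsection{Unknown Horizon}

The usual doubling trick needs a small change, because early phases may use up the good arms. We let each phase \emph{replay} the pulls that have already been made.

\begin{lemma}
The guarantees of Theorems~\ref{thm:noiseless} and~\ref{thm:mg} hold, up to constants, for algorithms that do not know $T$.
\end{lemma}

\begin{proof}
Give the first $16$ pulls to one uniformly random arm. Then, for $T'=8,16,32,\dots$, simulate the algorithm for horizon $T'$ from the start, with fresh coins. When the simulation asks for the $n$th pull of an arm, use the recorded observation if that pull has been made, and make the pull otherwise. Each simulation is distributed exactly as a fresh run. Rewards are nonnegative, so the real reward is at least the reward of any one simulation.

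If $T\le32$, regularity shows that the first arm earns at least $\OPT_T/(7k)$ in expectation, and $k\le32k/T$. If $T>32$, let $T'$ be the power of two in $(T/8,T/4]$. Its simulation is complete after at most $16+2T'\le T$ real pulls. The factors at $T'$ and $T$ differ by a constant, so it remains to compare the optima. Take the rules induced by any policy for horizon $T$ and cut them off at $\lceil T/8\rceil\le T'$. By three applications of regularity, they keep a $7^{-3}$ fraction of their reward, and their total cost is at most $T$. Lemma~\ref{lem:rrr} at horizon $T'$ now gives $\OPT_{T'}\ge\OPT_T/(33\cdot7^4)$.
\end{proof}

\appendix
\section{Regularity of the Two Classes}\label{app:regular}

\begin{fact}
The classes $\SP(L,\sigma)$ and $\MG(\beta)$ are $7$-regular at every horizon $T\ge3$.
\end{fact}

\begin{proof}
Fix a type and a rule, and let $y_j=\E[X_j\mathbf 1\{\tau\ge j\}]$. We show that $y_j\le3y_i$ whenever $3\le j\le T$ and $i=\lceil j/2\rceil$. This suffices, because every $j>h$ is at least $3$, and each $i\le h$ arises from at most two values of $j$. Hence $\sum_{h<j\le T}y_j\le6\sum_{i\le h}y_i$.

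For a single-peaked arm, $y_j=f(j)\,\Pp[\tau\ge j]$, so it is enough to show that $f(j)\le3f(i)$. If $i\ge\ell$, then $f(j)\le f(i)$. Otherwise, \eqref{eq:concave} gives
\[
f(i)\ge\frac{i-1}{2i-1}\,f(j\wedge\ell)\ge\frac{f(j)}3 .
\]

For an arm in $\MG(\beta)$, the event $\{\tau\ge j\}$ is contained in $\{\tau\ge i\}$, which is determined before pull $i$. Since $X_j\ge0$, the supermartingale property gives $y_j\le\E[X_j\mathbf 1\{\tau\ge i\}]\le(j/i)^\beta y_i\le2y_i$.
\end{proof}

\end{document}
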